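# ACKERMANNIAN CHARACTERISTIC SAMPLES FOR MARK-UP LANGUAGES OF BOUNDED NESTING

Claude

*Autonomous unpublished manuscript*

□ *Well-formed mark-up languages model the pages that a website generates from nested data. They cannot be identified from positive examples, and the usual remedy is to constrain the tags of the template. We ask what happens if the tags are left free and only the nesting of lists is bounded, by a number $d\ge1$. This class is identifiable, and we determine the exact level of its characteristic samples in the Ackermann hierarchy $F_1,F_2,\dots$. For a wrapper of size $n$, the pages of length at most $F_{d+2}(2n)$ suffice. In the worst case, a sample that guarantees the success of a learner must contain a page of length $F_{d+2}(\Omega(n))$ if $d\ge2$, and of length $F_3(\Omega(\sqrt n))$, a tower of exponentials, if $d=1$. The lower bounds hold for targets of one fixed type without nested lists. They use encodings that can map different instances to the same page, and excluding such encodings saves at least one level.*

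## INTRODUCTION

A wrapper is a grammar that describes the pages of a website and serves to extract their data. The RoadRunner system (Crescenzi, Mecca, and Merialdo 2001) infers wrappers from unlabelled pages. In its theory, a page is an instance of a nested type, serialized by surrounding each node with tags. The resulting *well-formed mark-up languages* are not identifiable in the limit from positive data. They become identifiable, from short pages, under two conditions on the tags known as the *prefix constraints* (Crescenzi and Mecca 2004).

Crescenzi and Merialdo (2008) found that real pages often violate these constraints, and designed a preprocessing step that repairs some of the violations. They preferred this to learning a broader class directly, because they expected broader classes to demand less natural samples. They did not quantify this cost. Their experiments also display a regularity that their theory does not use: the modern websites in their Figure 12 all have nesting level at most two.

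This suggests a question. *If the prefix constraints are dropped altogether, and only the nesting level is bounded, can a wrapper still be inferred, and from which pages?*

We show that it can, but that each level of nesting costs a full level of the Ackermann hierarchy. For nesting level $d\ge1$, the worst-case length of the pages in a characteristic sample lies at level $d+2$. Thus no elementary bound holds even when lists cannot be nested. The lower bound is information-theoretic, and so applies to learners of unlimited computing power.

Both bounds have the same source. A rival wrapper that fits the sample may be much larger than the target, but it can hide a large relevant part only inside optional lists. A page that exposes one of these lists leaves only lists of smaller nesting level hidden beneath it. This descent gives the upper bound. For the lower bound we build rivals in which the descent is essentially as slow as possible.

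Section 2 fixes the model, and Section 3 states the results. Section 4 develops three techniques for building rival wrappers, which Section 5 combines into the lower bound. Related work is discussed in Section 6 and open questions in Section 7. Appendix A contains the remaining proofs.

## BACKGROUND: WRAPPERS, SAMPLES, AND FAST-GROWING FUNCTIONS

### Wrappers and Their Nesting Level

We use the model of Crescenzi and Merialdo (2008). A *wrapper* is a regular expression of one of four kinds:

- a *basic* wrapper $s\,\delta\,e$;
- a *tuple* $s\,A_1\cdots A_k\,e$, whose attributes $A_i$ are basic wrappers, lists or optionals, and are not all optionals;
- a *list* $s\,(T)^+e$, where $T$ is a tuple;
- an *optional* $s\,(A)?\,e$, whose *body* $A$ is a basic wrapper or a list. We call it an *optional field* or an *optional list* accordingly.

The *delimiters* $s$ and $e$ are nonempty strings of tags that form a well-formed pair. The tree of constructors is the *type* of the wrapper, and the assignment of delimiters is its *encoding*. Our upper bounds use only the fact that delimiters are nonempty. In our lower bounds every delimiter is a power of $p=$ `<BR></BR>`, and such pairs are always well-formed.

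The symbol $\delta$ stands for an arbitrary nonempty data string. Data and tags use disjoint alphabets, and data values do not affect membership. We therefore treat $\delta$ as a single letter, in pages as well as in wrappers.

The *size* $|W|\ge3$ of a wrapper counts its occurrences of tags and of $\delta$. Its language $L(W)$ is accepted by the usual *position automaton*, which has an initial state and one state per occurrence. The *nesting level* of $W$ is the largest number of lists on a path of its type. We write $\mathcal M_d$ for the class of languages of wrappers of nesting level at most $d$.

### Samples

A learner *identifies* a class in the limit if, on every enumeration of every language in the class, its guesses converge to a description of that language (Gold 1967). The next two notions are due to Angluin (1982, 1980).

**Definition 1 (Characteristic Sample, Tell-Tale).** *A finite set $C\subseteq L$ is a characteristic sample of $L$ in $\mathcal M_d$ if every $L'\in\mathcal M_d$ that contains $C$ contains $L$. It is a tell-tale of $L$ in $\mathcal M_d$ if no $L'\in\mathcal M_d$ satisfies $C\subseteq L'\subsetneq L$.*

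Every characteristic sample is a tell-tale. We prove upper bounds for the stronger notion and lower bounds for the weaker one.

### The Ackermann Hierarchy

Let $f^{(j)}$ denote the $j$-th iterate of $f$. On positive integers, define
$$F_1(x)=2x,\qquad F_{k+1}(x)=F_k^{(x)}(x).$$
The value $F_k(x)$ is monotone in both $k$ and $x$, and $F_2(x)=x2^x$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Since $2^x\le F_2(x)\le2^{2^x}$,
$$\mathrm{tow}(j)\le F_3(j)\le\mathrm{tow}(3j).\tag{1}$$
The diagonal $k\mapsto F_k(k)$ is a version of Ackermann's function, and has no primitive recursive bound.

## BOUNDED NESTING: IDENTIFIABILITY AND ITS PRICE

### Upper Bounds

**Theorem 1 (Upper Bound).** *Let $d\ge1$, and let $W$ be a wrapper of size $n$. The pages of $L(W)$ of length at most $F_{d+2}(2n)$ form a characteristic sample $C_d(W)$ of $L(W)$ in $\mathcal M_d$.*

The proof is in Appendix A. Note that the rival wrappers may have any size.

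**Corollary 1 (Identifiability).** *For each $d\ge1$, an algorithm identifies $\mathcal M_d$ in the limit. If $W$ has nesting level at most $d$, the algorithm returns a wrapper for $L(W)$ on every finite set $S$ with $C_d(W)\subseteq S\subseteq L(W)$.*

*Proof.* Order the wrappers of level at most $d$ by size. Return the first $V$ with $C_d(V)\subseteq S\subseteq L(V)$, or a default wrapper if there is none. The search is finite, because $C_d(V)$ contains a page that uses every occurrence of $V$. If $C_d(W)\subseteq S\subseteq L(W)$, then $W$ qualifies, and two applications of Theorem 1 give $L(V)=L(W)$ for every qualifying $V$. The first wrapper for $L(W)$ also qualifies, so the output no longer changes. ∎

An encoding is *injective* if it maps distinct instances to distinct pages. For such encodings the bound drops by one level, as we also prove in Appendix A.

**Proposition 1 (Injective Encodings).** *Let $W$ and $V$ have injective encodings, let $|W|=n$, and let $V$ have nesting level at most $d$, where $d\ge1$. If $L(V)$ contains the pages of $L(W)$ of length at most $F_{d+1}(3n^2)$, then it contains $L(W)$.*

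### Lower Bounds

Our main result shows that the level in Theorem 1 is optimal. Put
$$N_1(k)=F_3(\lfloor\sqrt k/30\rfloor),\qquad N_d(k)=F_{d+2}(k)\quad(d\ge2).$$

**Theorem 2 (Lower Bound).** *There are a constant $k_0$ and wrappers $W_k$, $k\ge k_0$, of size $O(k)$ and of one fixed type of nesting level 1, with the following property. For all $d\ge1$ and $k\ge k_0$, some wrapper $V_{d,k}$ of nesting level $d$ satisfies $L(V_{d,k})\subsetneq L(W_k)$ and generates every page of $L(W_k)$ of length at most $N_d(k)$. All delimiters of these wrappers are powers of $p$.*

Let $\tau_d(n)$ be the least $\ell$ such that the language of every wrapper of size at most $n$ and level at most $d$ has a tell-tale in $\mathcal M_d$ made of pages of length at most $\ell$. The two theorems give the following bounds.

**Corollary 2 (Exact Level).** *There is a constant $c$ such that, for all sufficiently large $n$ and all $d\ge2$,*
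$$F_{d+2}(\lfloor n/c\rfloor)\le\tau_d(n)\le F_{d+2}(2n),\qquad F_3(\lfloor\sqrt n/c\rfloor)\le\tau_1(n)\le F_3(2n).$$
*The same bounds hold for characteristic samples.*

Following Blum and Blum (1975), say that a finite sequence of pages of $L$ *locks* a learner on $L$ if the learner describes $L$ after this sequence and after each of its extensions by pages of $L$.

**Corollary 3 (Arbitrary Learners).** *If a learner identifies $\mathcal M_d$, every sequence that locks it on $L(W_k)$ contains a page longer than $N_d(k)$. For the single target $W_{k_0}$, this length has no primitive recursive bound in $d$.*

*Proof.* A sequence without such a page lies in $L(V_{d,k})$. If it locked the learner, then continuing it with an enumeration of $L(V_{d,k})$ would make the learner fail on that language. For $d\ge2$ we have $F_{d+2}(k_0)\ge F_{d+1}(F_{d+1}(k_0))\ge F_{d+1}(d+1)$. ∎

## BUILDING RIVAL WRAPPERS

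The rival $V_{d,k}$ will reject a page of the target only if that page spells out a very long counting process. There are three obstacles. Every construct needs its own delimiters, wrappers have no union, and the mandatory part of the rival must fit inside the shortest page of the target. We address them with three techniques.

### The Padding Technique

We first replace wrappers by simpler expressions over $\{0,1\}$.

**Definition 2 (Sketch).** *A cell is $0$, $1$ or $\ast$, where $\ast$ matches either letter. A sketch is a concatenation $c_0G_1c_1\cdots G_rc_r$, with $r\ge0$, of cells $c_i$ and groups $G_i$. A group is a possibly empty sequence of items. An item is $0?$, a loop $(B)^+$, or an option $[B]$, where $B$ is a sketch. The first two have their usual meaning, and*
$$L([B])=\{\epsilon\}\ \cup\ \big(L(B)\,00\big)^*\,L(B)\,1 .$$
*The width of a sketch is the largest number of items in a group occurring anywhere in it. Its depth is the nesting depth of its loops and options.*

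On words without the factor $00$, an option $[B]$ acts just like $(B1)?$. The other words in its language arise because options have to be implemented by optional lists.

Fix a width $q$ and let $\gamma=2q+2$. Encode nonempty binary words by
$$\kappa(0)=\delta p^3,\qquad \kappa(1)=\delta p^{\gamma+3}\delta p^5,\qquad \kappa(uv)=\kappa(u)\,p^\gamma\,\kappa(v).$$
This map is injective, because in $\kappa(w)p^\gamma$ the runs $p^{\gamma+5}$ mark exactly the ends of the letters $1$. Moreover $\kappa(1)=\kappa(00)p^2$. The two spare copies of $p$ will pay for the delimiters of a list.

**Lemma 1 (Translation).** *For every sketch $B$ of width at most $q$, and all $i\ge2$ and $j\ge1$, there is a tuple $T(B,i,j)$ with language $p^i\kappa(L(B))p^j$. Its delimiters are powers of $p$, its type depends only on $B$, and its nesting level is the depth of $B$. For fixed $B$, its size is $O(q+i+j)$.*

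The translation is given in Appendix A.

### The Parity Technique

To simulate a union of tests, we let the mandatory part of a sketch match words of even length, and give each test odd length. A word of odd length must then trigger some test.

A *pattern* is a word over $\{0,1,\ast\}$ of length at least 6.

**Definition 3 (Test Tree).** *A test tree is either a leaf $[\ast\pi_1\ast\pi_2\cdots\ast\pi_m]$, which carries the pattern $\pi=\pi_1\cdots\pi_m$, or a container*
$$[\ast\ast X_1\ast\ast X_2\cdots\ast\ast X_\nu\,\ast]$$
*of $\nu\ge6$ test trees. The offsets $\lambda,\rho$ of a leaf are sums over the containers above it: a container in whose child $X_i$ the leaf lies contributes $i$ to $\lambda$ and $\nu+1-i$ to $\rho$. The margin of the leaf is $\lambda+\rho$.*

Every nonempty word of a test tree has length at least 13. For sequences $Q,P,R$ of test trees, the *frame* is the sketch
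$$\mathrm{Fr}(Q,P,R)=\ast\ast\ \ 0?\ Q\ (\ast\ast)^+\ \ 0?\ P\ (\ast\ast)^+\ \ 0?\ R\ \ \ast\ast .$$
Write a word of odd length as $w=y_0x_1y_1\cdots x_ry_r$. Its *payload* is $x=x_1\cdots x_r$. The word is *clean* if $y_1=\cdots=y_{r-1}=1$. The trees of $Q$, $P$ and $R$ test the beginning, the interior and the end of the payload, respectively.

**Lemma 2 (Frames).**

(a) *A frame accepts all words of even length at least 8, and all words of odd length at least 9 that are not clean.*

(b) *It accepts a clean word if the payload matches $\ast^a\pi\ast^b$, where $\pi$ is carried by a leaf with offsets $\lambda,\rho$ and one of the following holds:*

- *the leaf is in $Q$, $a=\lambda+1$ and $b\ge\rho+3$;*
- *the leaf is in $P$, $a\ge\lambda+2$ and $b\ge\rho+2$;*
- *the leaf is in $R$, $a\ge\lambda+3$ and $b=\rho+1$.*

(c) *Suppose that $Q$ consists of leaves and that every pattern in $R$ contains a $1$. Let $|R|$ count the cells and options in $R$. Suppose that no pattern of $Q$ occurs in $x$ at position 2, that no pattern of $P$ occurs in $x$, and that $x$ ends with $|R|+2$ zeros. Then the frame rejects $w=1x_11\cdots x_r1$.*

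*Proof.* (a) For even length, leave all trees and all items $0?$ empty. For odd length, the three items $0?$ can match $y_1$, any of $y_2,\dots,y_{r-2}$, and $y_{r-1}$, respectively.

(b) Use the leaf and each container above it once, and leave the other options and the items $0?$ empty. The tree then matches any word of odd length that has $1$ in its odd positions and whose even positions match $\ast^\lambda\pi\ast^\rho$. There remain $2(a-\lambda)$ letters on its left and $2(b-\rho)$ on its right. In each case the cells and loops of the frame match them.

(c) Suppose that $w$ is accepted. It has no factor $00$, so every nonempty option $[B]$ matches a word of $L(B)1$. Hence the letters matched outside the leaves and the items $0?$ come in consecutive pairs. Since $|w|$ is odd, some leaf or item $0?$ is nonempty, and the first of these starts at an odd position. It must be a leaf, because odd positions hold $1$. Its pattern therefore occurs in $x$.

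If the leaf is in $Q$, the occurrence starts at $x_2$, which is excluded. A leaf in $P$ is excluded too. A leaf in $R$ lies within the last $|R|+2$ letters of $w$. The payload is zero there, whereas the pattern contains a $1$. ∎

### The Counting Technique

Containers let a small frame hold many tests, but tests inside containers cannot see the margins of a word. We need a few tests at a time to force an exponential increase in length, even with large margins. The next lemma, proved in Appendix A, supplies them through a chain of binary counters.

**Lemma 3 (Counters).** *Let $m_i=\mathrm{tow}(i+2)$. There are an infinite binary word $\omega$ without the factor $0000$, integers $586=\ell_0<\ell_1<\cdots$, and sets of patterns $\Pi_1,\Pi_2,\dots$ such that, for every $i\ge1$:*

(i) *$\ell_{i-1}\ge36m_i$, $\ 4\le|\Pi_i|\le280i$, and the patterns of $\Pi_i$ have length at most $\ell_{i-1}/2$;*

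(ii) *if $\ell_{i-1}<t\le\ell_i$, some pattern of $\Pi_i$ matches a suffix of $\omega_1\cdots\omega_{t-1}(1-\omega_t)$;*

(iii) *if $j\ge i$ and $Z\ge0$, no pattern of $\Pi_i$ occurs in $\omega_1\cdots\omega_{\ell_j}0^Z$.*

## THE LOWER BOUND CONSTRUCTION

### Packing the Tests

List the patterns of $\Pi_1,\Pi_2,\dots$ consecutively. Let the $j$-th entry come from $\Pi_{\sigma(j)}$. By Lemma 3(i), $j\le280\sigma(j)^2$, so $\sigma(j)\ge\sqrt j/17$. Put
$$\mu(j)=m_{\sigma(j)},\qquad \nu(j)=\mathrm{tow}(\lfloor j^{1/3}\rfloor).$$
Since $\sqrt j/17-j^{1/3}$ tends to infinity, we can fix $k_0\ge900$ such that
$$27j^3\le\nu(j)\quad\text{and}\quad j\,(\nu(j)+1)\le\mu(j)\qquad\text{for all }j\ge k_0.\tag{2}$$

**Lemma 4 (Packing).** *For $d\ge1$ and $k\ge k_0$, there is a sequence of $3k$ test trees of maximum depth $d$, with leaves numbered $1,\dots,J$, such that leaf $j$ has margin at most $\mu(j)$ and $\mu(J)\ge N_d(k)$. The patterns on the leaves may be chosen freely.*

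*Proof.* For $j\ge k_0$ we define a tree $X_h(j)$ of depth $h$, with leaves numbered $j,\dots,g_h(j)-1$. The tree $X_1(j)$ is leaf $j$. The tree $X_{h+1}(j)$ is a container with $\nu(j)$ children. The first child is leaf $j$, and the others are trees $X_h$, each starting at the first unused number. Thus
$$g_1(j)=j+1,\qquad g_{h+1}(j)=g_h^{(\nu(j)-1)}(j+1).$$
Take the single leaves $1,\dots,k$, followed by $2k$ consecutive trees $X_d$. Then $J+1=g_d^{(2k)}(k+1)$.

Leaves outside containers have margin zero. The containers above any other leaf $j$ start at distinct numbers $j'\le j$, and each adds $\nu(j')+1\le\nu(j)+1$ to its margin. By (2), the margin is at most $\mu(j)$.

If $d=1$, then $J=3k$ and $\sigma(J)\ge\sqrt k/10$. Hence $\mu(J)\ge N_1(k)$ by (1).

For $d\ge2$ we show that $g_h^{(2)}(j)\ge F_{h+1}(j)$ whenever $h\ge2$ and $j\ge k_0$. Since $g_2(j)=j+\nu(j)$, inequalities (1) and (2) give
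$$g_2^{(2)}(j)\ge\nu(\nu(j))\ge\mathrm{tow}(3j)\ge F_3(j).$$
Every $g_h$ increases its argument, so the claim for $h$ gives
$$g_{h+1}(j)\ge g_h^{(2j)}(j+1)\ge F_{h+1}^{(j)}(j)=F_{h+2}(j),$$
and hence the claim for $h+1$. It follows that $J+1\ge F_{d+1}^{(k)}(k+1)>F_{d+2}(k)$. Finally, $\mu(J)\ge J$ by (2). ∎

### The Target and Its Rival

The target sketch $B_0$ is the frame in which $Q$ is a single leaf carrying $\ast^6$, and $P$ and $R$ are empty. The rival sketch $B_{d,k}$ is the frame with the following trees.

- $Q$ has one leaf for each $t=2,\dots,\ell_0$. It carries $\ast^{t-2}(1-\omega_t)$, padded on the right with $\ast$ to length 6 if necessary.
- $P$ is the sequence of Lemma 4, with the $j$-th listed pattern on leaf $j$.
- $R$ starts with four leaves carrying $\ast^{6-t}1\ast^{t-1}$, for $t=3,4,5,6$. A second copy of the sequence of Lemma 4 follows. Its leaf $j$, with offsets $\lambda,\rho$, carries $1\ast^{t-\rho-1}$, where $t=\mu(j)+6+(j\bmod4)$.

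The last patterns have length at least 6, because $\rho\le\mu(j)$. In Lemma 2(b), a leaf of $R$ with parameter $t$ tests whether $x_{r-t}=1$.

The large group of $B_{d,k}$ has $6k+594\le7k$ items. We apply Lemma 1 with $q=7k$, and set
$$W_k=T(B_0,2,1),\qquad V_{d,k}=T(B_{d,k},2,1).$$

*Proof of Theorem 2.* The claims on sizes, types, levels and delimiters follow from Lemma 1. The map $\kappa$ is injective and does not shorten words, so it suffices to compare the two sketches.

*Inclusion.* By Lemma 2(a,b), $B_0$ accepts all words of length at least 21. A word accepted by any frame with the help of a nonempty tree has length at least $8+13=21$. Thus all frames agree on shorter words, and $L(B_{d,k})\subseteq L(B_0)$.

*Strictness.* Take $x=\omega_1\cdots\omega_{\ell_{\sigma(J)}}0^{|R|+2}$. By Lemma 3(iii) and the choice of $Q$, Lemma 2(c) applies to $x$. The rejected word is longer than 21, so it belongs to $L(B_0)$.

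*Length.* Let $w\in L(B_0)\setminus L(B_{d,k})$. Then $|w|\ge21$. By Lemma 2(a), $w$ has odd length and is clean. Its payload $x$ has length $r\ge10$ and satisfies none of the conditions of Lemma 2(b). We prove by induction on $i=0,\dots,\sigma(J)-1$ that
$$r>\ell_i\quad\text{and}\quad x_t=\omega_t\ \text{ for }2\le t\le\ell_i.\tag{3}$$

For $i=0$, the leaves of $Q$ force $x_t=\omega_t$ for $2\le t\le\min(\ell_0,r-3)$. The first four leaves of $R$ force $x_{r-6}\cdots x_{r-3}=0000$. Since $\omega$ has no such factor, $r-3>\ell_0$, and (3) follows.

Let $1\le i<\sigma(J)$, and put $u=r-m_i-6$. Every pattern of $\Pi_i$ is carried by a leaf of $P$ of margin at most $m_i$. Suppose that $x$ differs from $\omega$ at a position $t$ with $\ell_{i-1}<t\le\min(\ell_i,u)$, and take the first such $t$. By Lemma 3(i,ii), a pattern of $\Pi_i$ occurs in $x$ and ends at $t$. It has at least $\ell_{i-1}/2\ge m_i+2$ letters on its left and at least $m_i+6$ on its right. Then $w$ is accepted, a contradiction. So $x$ agrees with $\omega$ from position 2 to position $\min(\ell_i,u)$.

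At least four consecutive numbers $j$ have $\sigma(j)=i$. The corresponding leaves of $R$ cover the parameters $t=m_i+6,\dots,m_i+9$. Each has enough room on its left, since $r>36m_i$ gives $r-t-1\ge m_i+3$. They force $x_{u-3}\cdots x_u=0000$, where $u-3\ge2$. Hence $u>\ell_i$, which proves (3).

We conclude that $|w|>r>\ell_{\sigma(J)-1}\ge\mu(J)\ge N_d(k)$. ∎

## RELATED WORK

The closest results are those of Crescenzi and Mecca (2004). They show that the full class of mark-up languages is not identifiable, and that rich sets of instances yield characteristic samples for prefix mark-up languages. A rich set can be encoded by pages of length at most $2n$, by doubling one list or omitting one optional at a time. Crescenzi and Merialdo (2008) extend the approach to distinguishable mark-up languages. Theorem 2 refines the negative result: one target without nested lists has a tell-tale in each $\mathcal M_d$, but the required length grows like Ackermann's function of $d$.

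Yang, Ramakrishnan, and Kifer (2003) study the computational complexity of schema inference with nullable attributes. Cetorelli et al. (2021) address the ambiguity of HTML with a different family of grammars. Our bounds concern the information that a sample must contain, whatever the algorithm.

Recovering identifiability by bounding a parameter is a familiar idea. Wright (1989) bounds the number of languages in a union, Shinohara (1994) the number of rules, and Bex et al. (2010) the number of occurrences of each symbol in an expression. A bound on nesting limits neither the number of constructs nor the number of occurrences.

Characteristic sets of polynomial size were studied by de la Higuera (1997). Mousawi and Zilles (2025) relate their positive version to tell-tales. Kuriyama (2026) gives classes of multiple context-free grammars in which targets of size $O(n\log n)$ need samples of size $n2^n$. For the different task of generation from a finite family, Arenas et al. (2026) prove doubly exponential sample bounds for regular languages, and rule out computable bounds for context-free languages. We know of no earlier tight Ackermannian bounds on tell-tales for a natural class of regular languages.

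Several of our tools are borrowed. Describing a counting process by its local errors goes back to Meyer and Stockmeyer (1972). Simulating alternatives by sequences of optional factors is a standard device in hardness proofs for simple regular expressions; see Martens, Neven, and Schwentick (2009). The potential in the proof of Theorem 1 is a controlled descent argument, in the style of Figueira et al. (2011).

## CONCLUSIONS AND FUTURE WORK

Bounded nesting can replace the prefix constraints as a guarantee of identifiability. The price is that, for nesting level $d\ge1$, worst-case samples reach level $d+2$ of the Ackermann hierarchy. This confirms, in a strong form, the concern that led Crescenzi and Merialdo to repair pages rather than learn a broader class.

The lower bound is a worst-case statement about the length of pages, and it does not bound their number. Its encodings violate both prefix constraints and are not injective. Proposition 1 shows that injectivity saves at least one level, but we have no matching lower bound for that case. For $d=1$, it also remains to locate the height of the tower between order $\sqrt n$ and order $n$.

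## APPENDIX A. PROOFS: UPPER BOUNDS, TRANSLATION, COUNTERS

### Proof of Theorem 1

Let $V$ have nesting level at most $d$, and suppose that $C_d(W)\subseteq L(V)$. We must show that $L(W)\subseteq L(V)$.

*Optional fields.* By induction on types, every instance of a tuple contains a data value. So only finitely many pages of $W$ have a given number of letters $\delta$. Every state of the position automaton of $W$ is useful, and hence every cycle reads a $\delta$. It follows that a $\delta$-free factor of a page of $W$ has length at most $n-1$.

Consequently, an optional field of $V$ whose body has size greater than $2n-1$ is null in every parse of a page of $W$. Replace all such bodies by $\epsilon$. The resulting expression, which we still call $V$, still generates $C_d(W)$.

*Prunings.* Let $O$ be a set of optional lists of $V$ that contains all optional ancestors of its members. Obtain $V_O$ by replacing the body of every other optional list by $\epsilon$. Then $L(V_O)\subseteq L(V)$. The *core* of $V_O$ consists of its occurrences outside the bodies of optional fields. Its *frontier* consists of the optional lists outside $O$ whose optional ancestors all belong to $O$.

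Suppose that the core has at most $x$ occurrences, where $x\ge n$. Each optional present in $V_O$ contributes at least two delimiter occurrences to the core. So the frontier has at most $x/2$ members, and
$$|V_O|\le x+(x/2)(2n-1)<(n+1)x.$$
By the subset and product constructions, $L(W)\setminus L(V_O)$ is either empty or contains a page of length at most $(n+1)2^{(n+1)x}$. This is at most $h(x)-x$, where
$$h(x)=x+(x+1)2^{x(x+1)}.$$
For $x\ge3$ we have $3(x+2)\le x2^x$ and $x+1\le2^x$. Therefore
$$3h(x)\le F_2^{(2)}(x).\tag{4}$$

*Descent.* We construct sets $O_i$ whose cores have at most $x_i=h^{(i)}(n)$ occurrences. Start with $O_0=\emptyset$. Every parse by $V$ uses the whole core of $V_\emptyset$, and $V$ generates a shortest page of $W$. So this core has at most $n$ occurrences.

Let $c_k$ be the number of members of the frontier of $V_{O_i}$ that have nesting level $k$, for $1\le k\le d$. Put $H_k=F_{k+1}^{(3)}$ and
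$$\Phi_i=H_d^{(c_d)}\circ\cdots\circ H_1^{(c_1)}(x_i).$$
Then $x_i\le\Phi_i$ and $\Phi_0\le F_{d+1}^{(3\lfloor n/2\rfloor)}(n)$. We maintain the invariant $\Phi_i\le\Phi_0$.

If $L(W)\subseteq L(V_{O_i})$, the proof is complete. Otherwise choose $w\in L(W)\setminus L(V_{O_i})$ with $|w|\le h(x_i)-x_i$. By (4), the invariant, and $n\ge3$,
$$|w|\le F_2^{(2)}(\Phi_0)\le F_{d+1}^{(3\lfloor n/2\rfloor+2)}(n)\le F_{d+2}(2n).$$
Thus $w\in C_d(W)\subseteq L(V)$. Fix a parse of $w$ by $V$. Form $O_{i+1}$ by adding to $O_i$ all optional lists that are non-null somewhere in this parse. The parse uses every new core occurrence, so the new core has at most $x_i+|w|\le x_{i+1}$ occurrences.

Since $w\notin L(V_{O_i})$, some member of the frontier has been added. Let $k$ be the largest level of such a member. The new members of the frontier lie strictly below added ones, so they have level less than $k$. Hence the counts above level $k$ are unchanged, $c_k$ decreases, and the new counts below level $k$ sum to at most $x_{i+1}$. By (4), the functions of index less than $k$ in $\Phi_{i+1}$ produce a value of at most
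$$F_k^{(3x_{i+1})}(x_{i+1})\le F_{k+1}(3h(x_i))\le H_k(x_i).$$
The decrease of $c_k$ pays for this application of $H_k$, and so $\Phi_{i+1}\le\Phi_i$.

The integers $x_i$ increase strictly and never exceed $\Phi_0$. The construction therefore stops, and at that point $L(W)\subseteq L(V_{O_i})\subseteq L(V)$. ∎

### Proof of Proposition 1

Two accepting runs of a position automaton on one page give two instances with the same encoding, by taking all data values equal. Hence the automata of $W$, of $V$ and of the prunings $V_O$ are unambiguous.

We use the following consequence of the equality theorem for weighted automata (Eilenberg 1974, Chapter VI): inequivalent unambiguous automata with $a$ and $b$ states differ on a word of length less than $a+b$. Apply it to the automaton of $W$ and to its product with the automaton of $V_O$. If $L(W)\setminus L(V_O)$ is nonempty, it contains a page of length less than $(n+1)+(n+1)^2x$.

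We may therefore repeat the preceding proof with $h(x)=3n^2x$ and $H_k=F_k^{(3n)}$. For $n\ge3$ we have $9n^3\le2^{3n-1}$, so (4) is replaced by $3n\,h(x)\le F_1^{(3n-1)}(x)$. The descent step uses $h(x_i)\le H_1(x_i)$ when $k=1$, and otherwise
$$F_{k-1}^{(3nx_{i+1})}(x_{i+1})\le F_k(3n\,h(x_i))\le H_k(x_i).$$
All the pages used have length at most $F_d^{(3n(\lfloor n/2\rfloor+1))}(n)\le F_{d+1}(3n^2)$. ∎

### Proof of Lemma 1

We use induction on depth. For $a\ge1$ and $b\ge0$, translate the cells as follows:
$$\begin{aligned}
0&\ \mapsto\ p^a\delta p^{3+b},\\
1&\ \mapsto\ p^a\delta p^3\cdot p^\gamma\delta p^{5+b},\\
\ast&\ \mapsto\ p^a\delta p\cdot p\,(p^{\gamma+1}\delta p^4)?\,p^{1+b}.
\end{aligned}$$
The translation of a cell $c$ is a sequence of attributes that begins with a basic wrapper and denotes $p^a\kappa(L(c))p^b$.

For the $t$-th item of a group, put $\alpha=2t-1$ and $\beta=\gamma-\alpha\ge3$. Translate the item into one attribute:
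$$\begin{aligned}
0?&\ \mapsto\ p\,(p^\beta\delta p^{3+\alpha})?\,p,\\
(B)^+&\ \mapsto\ p\,\big(T(B,\beta,\alpha)\big)^+p,\\
[B]&\ \mapsto\ p\,\Big(p\,\big(T(B00,\beta-1,\alpha+1)\big)^+p\Big)?\,p.
\end{aligned}$$
Between its outer delimiters, the attribute generates exactly the strings $p^\beta\kappa(u)p^\alpha$ for the nonempty words $u$ of the item, together with $\epsilon$ if the item allows it. For loops, this follows from $\alpha+\beta=\gamma$. For options, we also use
$$p^\beta\kappa(v00)p^{\alpha+2}=p^\beta\kappa(v1)p^\alpha .$$

Now concatenate the translations. Around a group of $g$ items, take $b=0$ in the preceding cell and $a=\gamma-2g\ge2$ in the following cell. The outer delimiters of the items and this $p^a$ together form a run $p^\gamma$, and each item inserts its string at its offset $\alpha$ in that run. The codes inserted by successive nonempty items, at offsets $\alpha<\alpha'$, are separated by
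$$\alpha+(\alpha'-\alpha)+(\gamma-\alpha')=\gamma$$
copies of $p$. The gaps next to the two cells also have $\gamma$ copies. These are the gaps that $\kappa$ requires.

Finally, take $a=i-1$ in the first cell and $b=j-1$ in the last, and enclose everything in a tuple with delimiters $p$ and $p$. Each loop and each option has contributed exactly one list. The type depends only on $B$, and every exponent is $O(q+i+j)$. ∎

### Proof of Lemma 3

*The word.* Number five letters $\mathsf I,\mathsf S,\mathsf C,\mathsf N,\mathsf U$ from 1 to 5. At stage $i\ge1$, the letter numbered $a$ is written as the *block*
$$\langle a\rangle_i=0\,1^a\,0\,1^{i+5-a}\,0,$$
of length $b_i=i+8$. When the stage is fixed, we write $m=m_i$ and $b=b_i$.

The letter sequence $z_1z_2\cdots$ of stage $i$ consists of $\mathsf I^m$ followed by rows $1,\dots,2^{m-1}$. Row $j$ is $\mathsf S$ followed by the $m-1$ binary digits of $j\bmod2^{m-1}$, least significant first. A digit one is written $\mathsf U$. A digit zero is written $\mathsf C$ if no one precedes it in the row, and $\mathsf N$ otherwise. Thus $\mathsf C$ marks the digits that pass on a carry, and only the last row ends with $\mathsf C$.

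Let $\Omega_i$ be the concatenation of the corresponding blocks, and let $\Omega_0=1^{575}0$. Define
$$\omega=\Omega_0\,0\,\Omega_1\,0\,\Omega_2\cdots.$$
Let $\ell_i$ be the position where the first block of $\Omega_{i+1}$ ends. Then $\ell_0=586$.

The factor $000$ occurs only where two stages meet, and $0000$ never occurs. Two maximal runs of ones separated by a single zero always belong to one block. So a string $\langle a\rangle_i$ occurs only as an actual block of $\Omega_i$, both in $\omega$ and in the words of (iii).

We have $|\Omega_0|=4m_1b_1$. For $i\ge1$, the inequality $m_i\ge16$ gives $|\Omega_i|\ge8\cdot2^{m_i}b_i\ge4m_{i+1}b_{i+1}$. Hence
$$\ell_{i-1}\ge|\Omega_{i-1}|\ge4m_ib_i\ge36m_i.\tag{5}$$

*Contexts.* Fix a stage $i$. The *continuation* $v_u$ of its $u$-th block is the next block, or $0\langle\mathsf I\rangle_{i+1}$ if the block is the last one. Its *context* is
$$\chi_u=\begin{cases}\xi\,\ast^{(m-1)b-1}\langle\mathsf I\rangle_i&\text{if }u\le m,\\[2pt] \langle z_{u-m+1}\rangle_i\,\ast^{(m-2)b}\,\langle z_u\rangle_i&\text{if }u>m.\end{cases}$$
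Here $\xi$ is the string of three bits for which $\chi_u$ matches the factor of $\omega$ that ends with block $u$. There are at most $8+5\cdot4=28$ distinct contexts.

The context determines the continuation, as the following cases show.

- Let $u\le m$. If $u=m$, then $\xi=000$ and the next letter is $\mathsf S$. If $u<m$, then $\xi$ lies inside $\Omega_{i-1}$ by (5). So $\xi\ne000$, and the next letter is $\mathsf I$.
- Let $u>m$ and $z_{u-m+1}=\mathsf S$. Then block $u$ ends a row. The stage ends if $z_u=\mathsf C$, and otherwise the next letter is $\mathsf S$.
- In the remaining case the next letter is a digit. The old digit is one if $z_{u-m+1}=\mathsf U$, and zero otherwise. The carry is one if $z_u\in\{\mathsf S,\mathsf C\}$, and zero otherwise. The next letter is $\mathsf N$, $\mathsf U$ or $\mathsf C$ according as their sum is 0, 1 or 2.

*Patterns.* Let $\Pi_i$ consist of all patterns $\chi_u\,v\,(1-c)$, where $c$ is a bit and $vc$ is a prefix of $v_u$. There are at least $b\ge9$ of them, and at most $28(b+1)\le280i$. Their lengths lie between $mb$ and $(m+1)b+3\le2mb$. Together with (5), this proves (i).

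The continuations of stage $i$ cover exactly the positions $\ell_{i-1}+1,\dots,\ell_i$ of $\omega$. This proves (ii).

For (iii), suppose that $\chi_u\,v\,(1-c)$ occurs in $\omega_1\cdots\omega_{\ell_j}0^Z$, where $j\ge i$. The final block of $\chi_u$ must then be an actual block $u'$ of $\Omega_i$, with $z_{u'}=z_u$. The contexts $\chi_u$ and $\chi_{u'}$ have their wildcards in the same places and match the same factor, so they are equal. Hence $v_{u'}=v_u$. This continuation lies within the first $\ell_j$ positions, so the context is followed by $vc$ rather than by $v(1-c)$, a contradiction. ∎
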